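# Multiple Testing with Unimodal Noise: an Exact Condition for Attaining the Oracle in Sparse Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

With heavy-tailed noise the true effects need not produce the most extreme observations, so the rejection region has to be learned from the data. We determine when this can be done without loss. We observe $m$ independent statistics whose noise density is known, bounded and unimodal. On average at most $k$ of them are shifted, where $k\to\infty$ and $k=o(m)$, and the shifts take at most $K$ unknown values. We call the oracle attainable if, at every level $\alpha$, some procedure keeps the false discovery proportion (FDP) below $\alpha$ with probability tending to one and makes, up to $o(k)$, as many true discoveries as the local FDR oracle at any smaller level.

We prove that the oracle is attainable if and only if a bin-wise filter, applied to pure noise, leaves $o(k)$ non-empty bins on average, for every bin width and tolerance. It is then attained by one procedure with finite-sample control of the FDP. For densities with tails of order $|x|^{-1-\nu}$ the condition becomes
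$$k\gg K\log\big(1+m^{1/(1+\nu)}/K\big).$$
For Cauchy noise this means $k\gg\log m$ for a common shift and $k\gg\sqrt m$ for arbitrary shifts. Every sequence $k\to\infty$ suffices exactly when the tails of the density halve over a bounded distance. Finally, for a common shift and asymptotically power-law tails, we find the exact constant of the $\log m$ boundary when the intensities of the effects and the noise are comparable near the shift.

**Keywords:** False discovery proportion, filtering, heavy-tailed distribution, local FDR, minimax adaptation, multiple testing, sparse mixture.

## 1 Introduction

This work asks how many true effects are needed before a testing procedure can find out by itself where to look for them.

### 1.1 Background

The procedure of Benjamini and Hochberg (1995) rejects the smallest $p$-values. Jiang (2020) showed how badly this fails for the Cauchy mixture $(1-\varepsilon)F(x)+\varepsilon F(x-\mu)$, where the alternatives form a narrow cluster with many nulls beyond it. That thesis, and Jiang and Morgenthaler (2024), propose to delete from each bin what the noise can explain, to estimate the mode of the remainder, and to reject in an interval around it.

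With $\varepsilon=m^{-\gamma}$ and $\mu=m^{\xi}$, their filtering results require $\xi>1-\gamma/2$. The finite-sample FDR bound in the thesis concerns an interval fixed in advance. The thesis ends by asking for methods that handle several modes and general noise, and for the notion of heavy-tailedness that matters in testing. We answer these questions for sparse location mixtures with known, bounded, unimodal noise.

### 1.2 Related literature

**Rejection regions away from zero.** Chi (2007) applied threshold procedures at several reference points. Chen et al. (2018) scanned over intervals, with asymptotic guarantees for a fixed proportion of alternatives. Zhao (2022) estimated the best interval with an error of order $m^{-1/2}$ in the rejected proportion. Arias-Castro and Ying (2019) treated the global test under power-law noise.

**Oracles and learned scores.** Sun and Cai (2007) proved the optimality of local FDR thresholding. Nie and Wu (2023) showed, for a fixed mixture, that it remains optimal under high-probability control of the FDP. Yang et al. (2021) and Marandon et al. (2024) control the FDR in finite samples with learned scores, and the latter give sufficient conditions for near-oracle power. Roquain and Verzelen (2022) found the sparsity boundary for mimicking an oracle when a Gaussian null is unknown. Abraham et al. (2024) obtained sharp minimax risks in models that include Gaussian and Subbotin noise. We know of no earlier necessary and sufficient condition for adapting to unknown effects under general unimodal noise.

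**Borrowed ideas.** Bin-wise filtering comes from Jiang (2020), and our count of survivors is related to the excess mass of Müller and Sawitzki (1991). Choosing a rejection set from simultaneous bounds follows Genovese and Wasserman (2006) and Goeman and Solari (2011). The lower bounds use Fano's method and a change of measure. Section 6 uses cross-fitting, as in Ignatiadis and Huber (2021), and its constant is of the type found by Erdős and Rényi (1970).

### 1.3 Outline

Section 2 states the main theorem. Section 3 constructs the procedure and proves sufficiency, and Section 4 proves necessity. Section 5 evaluates the condition for heavy and light tails. Section 6 gives the exact boundary for the two-point mixture, and Section 7 concludes.

## 2 Problem set-up

### 2.1 The mixture model

Throughout, the noise distribution $F$ is known. Its density $f$ is bounded by $M$, non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. We observe
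$$X_i=H_i\mu_i+Z_i,\qquad i=1,\dots,m,$$
where $H_i\sim\text{Bernoulli}(\varepsilon)$, $\mu_i\sim G$ and $Z_i\sim F$ are all independent, and $G(\{0\})=0$.

The class $\mathcal P(k,K)$ consists of the models with $m\varepsilon\le k$ and with $G$ supported on at most $K$ points. The value $K=\infty$ allows any $G$, and then $k/K=0$. Both $k$ and $K$ may depend on $m$. We always assume $k\to\infty$ and $k/m\to0$.

A procedure, possibly randomised, makes $R$ rejections, of which $V$ are false and $S$ are true. We write $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. The noise intensity is $\lambda=mf$, and the noise and signal masses of a region $A$ are
$$n(A)=\int_A\lambda(x)\,dx,\qquad s(A)=m\varepsilon\int F(A-\mu)\,G(d\mu).$$

### 2.2 The oracle

The oracle knows $(\varepsilon,G)$ and uses the best region with positive FDR at most $\alpha$. Its expected number of true discoveries is
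$$S^*(\alpha)=\sup\{s(A):\ (1-\alpha)(1-\varepsilon)n(A)\le\alpha s(A)\}.$$
We call the regions in this supremum feasible at level $\alpha$.

**Definition 2.2.1 (Attainability).** The oracle is *attainable* on $\mathcal P(k,K)$ if for every $\alpha\in(0,1)$ there is a sequence of procedures such that, uniformly over $\mathcal P(k,K)$,
$$\mathbb P(\mathrm{FDP}>\alpha)\to0\quad\text{and}\quad \mathbb ES\ge S^*(\alpha')-o(k)\ \text{ for each fixed }\alpha'<\alpha.\tag{2.1}$$

Two elementary facts will be used repeatedly. First, let $k'\ge\max(1,m\varepsilon)$ and $C>2$. Truncate a procedure by rejecting nothing when $R>Ck'$, and call the resulting counts $V^\circ$ and $S^\circ$. Then
$$\mathbb ES\le \mathbb ES^\circ+k'\,\mathbb P(\mathrm{FDP}>1-2/C)+2\sqrt{k'}.\tag{2.2}$$
Indeed, with $m_1=\sum H_i$, the loss is at most $\mathbb E[m_1;R>Ck']\le k'\mathbb P(R>Ck')+\sqrt{k'}$. The event $R>Ck'$ forces either $\mathrm{FDP}>1-2/C$ or $m_1>2k'$, and the latter has probability at most $1/k'$.

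Second, let $\iota$ be a uniform random index, and let $Y$ consist of $\iota$ and the observations other than $X_\iota$. Let $\phi(x,Y)$ be the probability that a given procedure rejects hypothesis $\iota$ when $X_\iota=x$. By independence,
$$\mathbb EV=(1-\varepsilon)\,\mathbb E\!\int\phi(x,Y)\,n(dx),\qquad \mathbb ES=\mathbb E\!\int\phi(x,Y)\,s(dx).\tag{2.3}$$

These facts show that $S^*$ is the right benchmark, even for procedures that know the model.

**Proposition 2.2.2.** *Along any sequence of models in $\mathcal P(k,K)$, if $\mathbb P(\mathrm{FDP}>\alpha)\to0$, then $\mathbb ES\le S^*(\alpha'')+o(k)$ for every $\alpha''\in(\alpha,1)$.*

*Proof.* Truncate at $2k/(1-\alpha)$. Then $\mathbb ES\le\mathbb ES^\circ+o(k)$ by (2.2), and $(1-\alpha)\mathbb EV^\circ\le\alpha\mathbb ES^\circ+o(k)$. The measures $n$ and $s$ have no atoms. By (2.3) and Lyapunov's convexity theorem, some region $A$ has $(1-\varepsilon)n(A)=\mathbb EV^\circ$ and $s(A)=\mathbb ES^\circ$. For fixed $\eta>0$ and large $m$, either $s(A)\le\eta k$ or $A$ is feasible at level $\alpha''$. ∎

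### 2.3 The main theorem

For a width $h>0$, define the bins $D_j=[jh,(j+1)h)$, $j\in\mathbb Z$, and let $n_j=n(D_j)$. Let $N_j$ be the count in $D_j$ of a pure noise sample of size $m$. For a tolerance $\rho\in(0,1]$, define
$$\Psi_m(h,\rho)=\sum_{j:\,n_j\le k}\mathbb P\Big(N_j>\lfloor(1+\rho)n_j\rfloor+\lfloor\rho k/K\rfloor\Big).$$
This is the expected number of bins with $n_j\le k$ that remain occupied after a filter has deleted the indicated quota from each.

**Condition 2.3.1.** $\Psi_m(h,\rho)=o(k)$ for every fixed $h>0$ and $\rho\in(0,1]$.

**Theorem 2.3.2.** *For every bounded unimodal noise density, the oracle is attainable on $\mathcal P(k,K)$ if and only if Condition 2.3.1 holds. In that case the procedure of Section 3.1 satisfies (2.1) for any choice of its error probability $\delta$ with $\delta\to0$ and $\log(1/\delta)=o(k)$.*

## 3 A filtering approach with finite-sample control

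In any set of bins, the number of nulls is at most the total quota plus the number of nulls that would survive the filter. The second term does not depend on the set, so one bound on it allows us to choose the bins freely.

### 3.1 Outline of the method

A *filter* is a triple $w=(r,t,\kappa)$ with $r,\kappa\in\{1,\dots,m\}$ and $t\in\{0,\dots,m\}$. It uses bins of width $1/r$. A bin is *active* if $n_j\le\kappa$, and its quota is
$$q_j=\lfloor(1+r^{-2})n_j\rfloor+t.$$
The number of survivors from pure noise is $U_w=\sum_{j\text{ active}}(N_j-q_j)_+$.

**Step 1.** For each $w$, let $b_w$ be the smallest non-negative integer such that
$$\mathbb P(U_w>b_w)\le\delta_w:=\frac{\delta}{r(r+1)\kappa(\kappa+1)(t+1)(t+2)}.$$

**Step 2.** A *candidate* is a filter $w$ together with a finite set $B$ of its active bins. Let $R(B)$ be the number of observations in these bins, and let $\bar V=b_w+\sum_{j\in B}q_j$.

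**Step 3.** Among the candidates with $\bar V\le\alpha R(B)$, choose one that maximises $R(B)-\bar V$, and reject the hypotheses in its bins. If there is no such candidate, reject nothing.

The inputs are $F$, $\alpha$ and $\delta$. The constants $b_w$ do not depend on the data. Given them, Step 3 is for each $w$ a knapsack problem on the occupied bins, whose integer counts sum to at most $m$. It can therefore be solved in polynomial time.

### 3.2 Finite-sample control

**Theorem 3.2.1.** *Suppose the null statistics are i.i.d. from $F$, and the other statistics are arbitrary. With probability at least $1-\delta$, every candidate contains at most $\bar V$ nulls. Hence $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ and $\mathrm{FDR}\le\alpha+\delta$.*

*Proof.* Complete the nulls to a pure noise sample of size $m$. The number of nulls in $B$ is at most $\sum_{j\in B}N_j\le\sum_{j\in B}q_j+U_w$. Since $\sum_w\delta_w\le\delta$, a union bound finishes the proof. ∎

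Running the procedure at level $\alpha-\delta$ gives $\mathrm{FDR}\le\alpha$. When $\delta\to0$, this change does not affect the proof of power below.

### 3.3 Power

We need a bound on $b_w$ and an approximation of the oracle's region by bins.

**Lemma 3.3.1.** *Let $\Psi_w=\sum_{j\text{ active}}\mathbb P(N_j>q_j)$. Then $b_w\le18r^4\Psi_w+3r^2\log(1/\delta_w)$.*

*Proof.* Put $\rho=r^{-2}$, and ignore bins with $n_j=0$. For $q_j<v<m$ we have $v>(1+\rho)n_j$, so
$$\frac{\mathbb P(N_j=v+1)}{\mathbb P(N_j=v)}=\frac{(m-v)n_j}{(v+1)(m-n_j)}\le\frac1{1+\rho}.$$
Summing a geometric series gives
$$\mathbb E(1+\rho/2)^{(N_j-q_j)_+}\le1+\frac6\rho\,\mathbb P(N_j>q_j).$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus the expectation of a product of non-negative increasing functions of distinct counts is at most the product of their expectations. By monotone convergence,
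$$\mathbb E(1+\rho/2)^{U_w}\le\exp(6\Psi_w/\rho).$$
Apply Markov's inequality and $\log(1+\rho/2)\ge\rho/3$. ∎

**Lemma 3.3.2.** *Fix $C>0$. There are numbers $e_r\to0$, depending only on $f$ and $C$, with the following property. For $r\ge4$, any model in $\mathcal P(k,K)$ and any $A$ with $n(A)\le Ck$, there is a finite set $B$ of bins of width $1/r$, each with $n_j\le k/2$, such that*
$$n(B)\le n(A)+2k/\sqrt r,\qquad s(B)\ge s(A)-e_rk,\qquad |B|\le4Kr^{3/2}.$$

*Proof.* The density $g$ of $s$ is at most $kM$, and its total variation is at most $2kM$.

Keep only the bins on which $\lambda\le\sqrt r\,k$ everywhere. They have $n_j\le k/2$. The set $\{\lambda>\sqrt r\,k\}$ is an interval, and its intersection with $A$ has length at most $C/\sqrt r$. So the discarded part of $A$ has signal mass at most $kM(C/\sqrt r+2/r)$.

If $K<\infty$, keep among these bins only those within distance $\sqrt r$ of an atom of $G$. There are at most $4Kr^{3/2}$ of them, and the further loss is at most $kF(|z|>\sqrt r)$. If $K=\infty$, keep a finite subfamily with further loss at most $k/r$. Call the retained family $\mathcal J$.

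For $j\in\mathcal J$, let $a_j\in[0,1]$ be the fraction of $D_j$ covered by $A$. Then $|a_jn_j-n(A\cap D_j)|$ is at most $1/r$ times the oscillation of $\lambda$ on $D_j$. By unimodality these oscillations sum to at most $2\sqrt r\,k$. Arguing in the same way for $g$, we obtain
$$\sum_{\mathcal J} a_jn_j\le n(A)+\frac{2k}{\sqrt r},\qquad \sum_{\mathcal J} a_js(D_j)\ge\sum_{\mathcal J} s(A\cap D_j)-\frac{2kM}{r}.$$
Now maximise $\sum x_js(D_j)$ over $x\in[0,1]^{\mathcal J}$ subject to $\sum x_jn_j\le\sum a_jn_j$. Some maximiser has at most one fractional coordinate, and dropping that coordinate loses at most $kM/r$. Take $B=\{j:x_j=1\}$. ∎

*Proof of sufficiency in Theorem 2.3.2.* Error control follows from Theorem 3.2.1, conditionally on the $H_i$. For the power, fix $\alpha'<\alpha$ and $\eta>0$. All remainders below are uniform over $\mathcal P(k,K)$.

We may assume $S^*(\alpha')\ge2\eta k$. Choose $A$ feasible at level $\alpha'$ with $s(A)\ge S^*(\alpha')-\eta k\ge\eta k$. Since $\varepsilon\le k/m\to0$, for large $m$ we have
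$$n(A)\le\frac{2k}{1-\alpha},\qquad(1-\alpha)n(A)\le\alpha's(A)+o(k).\tag{3.1}$$

Fix $r\ge4$ and take $B$ from Lemma 3.3.2. Its bins are active for the filter $w=(r,\lfloor k/(r^2K)\rfloor,\lfloor k\rfloor)$. We have $\Psi_w\le\Psi_m(1/r,1/r^2)=o(k)$ and $\log(1/\delta_w)=\log(1/\delta)+O(\log k)=o(k)$. Lemma 3.3.1 gives $b_w=o(k)$. Also $t|B|\le4k/\sqrt r$, so
$$\bar V\le(1+r^{-2})n(B)+4k/\sqrt r+o(k).$$

The count $R(B)$ is binomial with mean $n(B)+s(B)+o(k)$ and variance $O(k)$. Hence there are numbers $e_r'\to0$ such that, with probability tending to one,
$$\bar V\le n(A)+e_r'k,\qquad R(B)-\bar V\ge s(A)-e_r'k.\tag{3.2}$$
By (3.1) and (3.2),
$$\alpha R(B)-\bar V=\alpha\big(R(B)-\bar V\big)-(1-\alpha)\bar V\ge\big((\alpha-\alpha')\eta-e_r'-o(1)\big)k.$$

Choose $r$ with $e_r'<(\alpha-\alpha')\eta$. Then $(w,B)$ competes in Step 3 for large $m$. On the event of Theorem 3.2.1, the selected candidate has $S$ at least as large as its value of $R-\bar V$, which is at least that of $(w,B)$. Therefore $S\ge S^*(\alpha')-2\eta k$ with probability tending to one. Since $\eta$ is arbitrary, (2.1) follows. ∎

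## 4 Necessity of the condition

We now show that wherever noise survives the filter, true effects can be hidden from every procedure while remaining visible to the oracle.

### 4.1 Hiding the alternatives

Let $T,\vartheta>0$, and let $W\subset(0,\infty)$ satisfy $n(W)>0$ and
$$\lambda(x)\ge\vartheta\lambda(\theta)\quad\text{whenever }\theta\in W,\ |x-\theta|\le T.\tag{4.1}$$
Draw $\theta_1,\dots,\theta_J$ independently from the density $\lambda\mathbf 1_W/n(W)$. Let $G$ be their empirical distribution, and let $m\varepsilon=k':=J\sigma\le m/2$. Thus each $\theta_j$ produces $\sigma$ alternatives on average.

**Lemma 4.1.1.** *Suppose a procedure never makes more than $L$ rejections, and put $q=2L/(\vartheta n(W))$. On average over the $\theta_j$,*
$$\mathbb ES\le k'\{F(|z|>T)+p\},$$
*where $p$ satisfies the following bounds.*

*i) Always, $p\le q+\sigma$.*

*ii) If $W$ is an interval on which $\lambda\ge\lambda_0>0$, and $q<1$, then*
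$$p\le\frac{1+\sigma+\sigma\log(2+2\sigma M/\lambda_0)}{\log(1/q)}.$$

*Proof.* Let $Z\sim F$ be independent of everything else. By (2.3) and the symmetry of the atoms, $\mathbb ES=k'\,\mathbb E\phi(\theta_1+Z,Y)$. So we may take
$$p=\mathbb E\big[\phi(\theta_1+Z,Y);\,|Z|\le T\big].$$
Let $p_0$ be the same expectation when $\theta_1$ and $Y$ are independent, with unchanged marginals. By (4.1), the density of $\theta_1+Z$ restricted to $\{|Z|\le T\}$ is at most $\lambda/(\vartheta n(W))$. Since $\mathbb EV\le L$, (2.3) gives $p_0\le q$.

i) Generate $Y$ again, using an independent copy of $\theta_1$. The result changes only if some observation uses the first atom, which has probability at most $\sigma$. Hence $p\le p_0+\sigma$.

ii) Let $\mathcal I$ be the mutual information between $\theta_1$ and $Y$. The data processing inequality gives $\mathcal I\ge p\log(1/q)-\log2$. To bound $\mathcal I$, put
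$$a=(1-\varepsilon)\lambda+\sigma\sum_{j\ge2}f(\cdot-\theta_j),\qquad b=\sigma f(\cdot-\theta_1),\qquad c=\mathbb Eb.$$
Condition on $\theta_2,\dots,\theta_J$, which can only increase the information, and compare with the product density built from $(a+c)/m$. Since $a\ge\lambda/2$ and $a\log(1+b/a)\le b$,
$$\mathcal I\le\mathbb E\int(a+b)\log\frac{a+b}{a+c}\le\sigma+\mathbb E\int b\log\Big(1+\frac b{\lambda/2+c}\Big).$$
By Jensen's inequality, the last term is at most
$$\sigma\log\Big(1+\int\frac{\mathbb Eb^2}{\sigma(\lambda/2+c)}\Big).$$
The integral over $W$ is at most $2\sigma M/\lambda_0$. Outside $W$ the integrand is at most $\sup_{\theta\in W}f(x-\theta)$, whose integral there is at most one by unimodality. This proves ii). ∎

The oracle can use the region $A=\bigcup_j[\theta_j-T,\theta_j+T]$. If $\lambda\le\Lambda\sigma$ within distance $T$ of $W$, then
$$s(A)\ge k'F([-T,T]),\qquad n(A)\le2T\Lambda k'.\tag{4.2}$$

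### 4.2 Finding a place to hide

Fix $h$ and $\rho$. Let $\pi_j$ be the probability in the definition of $\Psi_m(h,\rho)$, and put $t=\lfloor\rho k/K\rfloor$ and $u_j=\rho n_j+t$. Markov's inequality gives $\pi_j\le n_j$. Bennett's inequality gives $\pi_j\le(1+u_j/n_j)^{-u_j/2}$. Since $n_j/(n_j+u_j)\le n_j$ when $u_j\ge1$, we obtain
$$\pi_j\le n_j\ \text{ always},\qquad \pi_j\le n_j(1+u_j/n_j)^{-u_j/4}\ \text{ if }u_j\ge4.\tag{4.3}$$

*Proof of necessity in Theorem 2.3.2.* Suppose Condition 2.3.1 fails for $(h,\rho)$. After passing to a subsequence and possibly reflecting $f$, there is $a>0$ with
$$\sum_{j\ge0,\ n_j\le k}\pi_j\ge ak.$$
The $n_j$ are non-increasing for $j\ge0$. Fix $T$ with $F(|z|>T)\le1/4$, and put $d=\lceil T/h\rceil+1$.

In each of two cases we choose $W$, $\sigma$, $J$ and a constant $\Lambda$ such that:

- (4.1) holds with $\vartheta=1/2$, and $\lambda\le\Lambda\sigma$ within distance $T$ of $W$;
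- $J\le K$, $k'\le k$ and $\liminf k'/k>0$;
- eventually $p\le1/8$ in Lemma 4.1.1 with $L=2k'/(1-\alpha)$, where $\alpha'/(1-\alpha')=3T\Lambda$ and $\alpha=(1+\alpha')/2$.

These properties suffice. By (4.2), every model drawn has $S^*(\alpha')\ge3k'/4$. By (2.2) and Lemma 4.1.1, any procedure with $\sup\mathbb P(\mathrm{FDP}>\alpha)\to0$ has $\mathbb ES\le(3/8+o(1))k'$ for one of these models. So (2.1) fails.

*Case 1: for some constant $u_0$, the bins $j\ge0$ with $u_j\le u_0$ have noise mass at least $ak/2$ infinitely often.*

Along this subsequence $t\le u_0$, so $K>\rho k/(u_0+1)$. The bins in question form a half-line, and each has $n_j\le y:=u_0/\rho$. Remove the first $d$ of them and call the remaining half-line $W_0$. Within distance $T$ of $W_0$ we have $\lambda\le y/h$.

Let $W=\{\theta\in W_0:\lambda(\theta+T)\ge\lambda(\theta)/2\}$. Then (4.1) holds, and
$$n(W_0\setminus W)\le2\int_{W_0}\{\lambda(\theta)-\lambda(\theta+T)\}\,d\theta\le2Ty/h.$$
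Thus $n(W)\ge ak/4$ eventually. Take $\sigma=1/16$, $\Lambda=16y/h$ and $J=\lfloor\zeta k\rfloor$. The level $\alpha$ does not depend on $\zeta$. For a small constant $\zeta>0$ we therefore have $J\le K$, $k'\le k$ and $q\le1/16$. Part i) of the lemma gives $p\le1/8$.

*Case 2: there is no such constant.*

By the first bound in (4.3), there are numbers $\bar u_m\to\infty$ such that the bins with $u_j>\bar u_m$ contribute at least $ak/2$ to the sum of the $\pi_j$. For $y\in\{2^i:i\in\mathbb Z\}$, let $W_y$ be the union of the bins $j\ge0$ with $y\le n_j<2y$. This is an interval. Put
$$u=u(y)=\rho y+t,\qquad \ell=\ell(y)=\frac u8\log\Big(1+\frac u{2y}\Big).$$
The bins of $W_y$ have $u\le u_j\le2u$. By (4.3),
$$\sum_y n(W_y)e^{-2\ell(y)}\ge ak/2,$$
where the sum runs over the levels with $y\le k$ and $u(y)\ge\bar u_m/2$.

Over these levels, $\sum_ye^{-\ell(y)}$ is bounded. Indeed, $\ell(y)\ge(\rho y/8)\log(1+\rho/2)$ for $y\ge1$, while $e^{-\ell(y)}\le y$ for $y<1$ and $u\ge8$. Hence one level satisfies $n(W_y)\ge a_1ke^{\ell}$, with a constant $a_1>0$. At this level $u\to\infty$, and so $\ell\to\infty$.

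Remove $d$ bins from each end of $W_y$ to obtain $W$. The removed mass is at most $4dk$, so $n(W)\ge a_1ke^\ell/2$ eventually. Within distance $T$ of $W$ we have $y/h\le\lambda\le2y/h$, which gives (4.1). For a constant $\zeta\le1/3$, take
$$\sigma=\zeta u,\qquad J=\Big\lceil\frac{\rho k}{2u}\Big\rceil,\qquad\Lambda=\frac2{\zeta\rho h}.$$
Since $\rho k/K<t+1\le2u$, we have $J\le K$. Since $u\le2k$, we have $\zeta\rho k/2\le k'\le k$. Since $u/y\ge\rho$,
$$\sigma+\sigma\log(2+2\sigma Mh/y)\le C_1\zeta\ell,$$
where $C_1$ depends only on $\rho$, $h$ and $M$. Choose $\zeta$ with $C_1\zeta\le1/16$. As $q=O(e^{-\ell})$, part ii) of the lemma gives $p\le1/16+o(1)$. ∎

## 5 Heavy-tailed and light-tailed noise

### 5.1 Power-law tails

For Cauchy and Student noise the condition has a closed form. Far below the resulting boundary, the loss is total.

**Theorem 5.1.1.** *Suppose in addition that $f(x)\asymp|x|^{-1-\nu}$ as $|x|\to\infty$, with $\nu>0$. Put*
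$$m_\nu=m^{1/(1+\nu)},\qquad k^*=K\log(1+m_\nu/K),$$
*with $k^*=m_\nu$ when $K=\infty$.*

*i) The oracle is attainable on $\mathcal P(k,K)$ if and only if $k/k^*\to\infty$. In that case one may take $\delta=1/m$.*

*ii) Suppose $k/k^*\to0$, and fix $\alpha,\alpha'\in(0,1)$. For any procedures with $\mathrm{FDR}\le\alpha$ on $\mathcal P(k,K)$, there are models in this class with*
$$S^*(\alpha')=(1-o(1))k\quad\text{and}\quad\mathbb ES\le(\alpha+o(1))k.$$
*If instead $\sup\mathbb P(\mathrm{FDP}>\alpha)\to0$, the same holds with $\mathbb ES=o(k)$.*

The value $\alpha k$ is what one obtains by ignoring the data and rejecting everything with probability $\alpha$.

*Proof.* The tail assumption provides constants $c_0,C_0$ with the following property. For large $m$ and every $0<y\le k$, there is an interval $I_y\subset(0,\infty)$ of length at least $c_0(m/y)^{1/(1+\nu)}$ on which $y\le\lambda\le C_0y$.

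i) The inequalities $xe^{x/2}\le e^x-1\le xe^x$, for $x\ge0$, give
$$m_\nu\le\eta ke^{\eta k/(2K)}\ \Longrightarrow\ k^*\le\eta k\ \Longrightarrow\ m_\nu\le\eta ke^{\eta k/K}.$$
Hence $k/k^*\to\infty$ is equivalent to
$$m_\nu e^{-ck/K}=o(k)\quad\text{for every }c>0.\tag{5.1}$$

By (4.3), for any noise density there are $c,C>0$, depending only on $\rho$, such that
$$\pi_j\le Cn_je^{-cn_j}e^{-ck/K}.\tag{5.2}$$
The bins with $|j|\le m_\nu$ each contribute $O(1)$ to $\sum n_je^{-cn_j}$. The other bins have total noise mass $O(m\,m_\nu^{-\nu})=O(m_\nu)$. So (5.1) implies Condition 2.3.1.

Conversely, take $h=1$, $\rho\le1/C_0$ and $y=\max(1,\rho k/K)$. For large $m$, the bins inside $I_y$ have $1\le n_j\le C_0y\le k$, and their quotas are at most $3n_j$. With $v=\lfloor3n_j\rfloor+1\le4n_j$,
$$\pi_j\ge\mathbb P(N_j=v)\ge(n_j/v)^ve^{-2n_j}\ge e^{-8n_j}.$$
It follows that $\Psi_m(1,\rho)\ge c\,m_\nu e^{-9C_0\rho k/K}$ for a constant $c>0$. Since $\rho$ is arbitrarily small, Condition 2.3.1 implies (5.1). Finally, $k^*\ge\log(1+m_\nu)$, so $k/k^*\to\infty$ gives $\log m=o(k)$.

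ii) Since $k^*\le m_\nu$, we have $\ell:=\log(m_\nu/k)\to\infty$. Also $\log(1+m_\nu/K)\le\ell+k/K$, so the assumption gives $k/K=o(\ell)$. Put $J=\min(K,\lceil k\rceil)$ and $\sigma=k/J$. Then $1/2\le\sigma=o(\ell)$.

Fix large constants $T$, $C$ and $D$. Let $W$ be $I_{\sigma/D}$ shortened by $T$ at each end. Then (4.1) holds with $\vartheta=1/C_0$, and $n(W)$ is at least a constant multiple of $m_\nu$. With $L=Ck$, Lemma 4.1.1 ii) gives $p=O(\sigma/\ell)\to0$. By (2.2) and Markov's inequality, one of the models drawn has
$$\mathbb ES/k\le F(|z|>T)+\frac{\alpha}{1-2/C}+o(1).$$
Under high-probability control of the FDP the middle term is absent. By (4.2) with $\Lambda=C_0/D$, the same model has $S^*(\alpha')\ge kF([-T,T])$ if $D$ is large enough. Let $T$ and $C$ tend to infinity sufficiently slowly. ∎

**Example 5.1.2 (Cauchy mixture).** Take a common shift with $\varepsilon=m^{-\gamma}$, $0<\gamma<1$, and $\mu=m^\xi$, $\xi>0$. Here $k=m\varepsilon\gg\log m$.

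If $\xi>\gamma/2$, then $n([\mu-T,\mu+T])=o(k)$ for every $T$, so our procedure finds almost all the alternatives. If $\xi<\gamma/2$, then $\varepsilon f(x-\mu)/f(x)\le\varepsilon(\mu^2+2)\to0$, so $S^*$ eventually vanishes at every fixed level. By Proposition 2.2.2, no procedure with high-probability FDP control then finds a non-vanishing fraction of the alternatives. The discovery boundary is therefore $\xi=\gamma/2$, well below the curve $\xi=1-\gamma/2$ of the earlier filters.

### 5.2 When adaptation is free

**Definition 5.2.1.** The density $f$ has *halving tails* if there is $D>0$ such that $f(x+D)\le f(x)/2$ and $f(-x-D)\le f(-x)/2$ for all large $x$.

Log-concave densities, including the Gaussian and the Laplace, have halving tails. Power-law densities do not, and neither do densities proportional to $\exp(-|x|^\beta)$ with $0<\beta<1$.

**Theorem 5.2.2.** *For bounded unimodal $f$, the following are equivalent.*

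*i) The density has halving tails.*

*ii) The oracle is attainable on $\mathcal P(k,\infty)$ for every sequence $k\to\infty$ with $k=o(m)$.*

*iii) The oracle is attainable on $\mathcal P(k,1)$ for every such sequence.*

*Proof.* Assume i). Outside a fixed finite set of bins, each dyadic range of values of $n_j$ contains a bounded number of bins. By (5.2), $\Psi_m(h,\rho)=O(1)$, which gives ii). Clearly ii) implies iii).

Suppose i) fails, say on the right. Then there are $x_i\to\infty$ with $f(x_i+i+2)>f(x_i)/2$. For $m=\lceil1/f(x_i)\rceil$ and large $i$, at least $i$ bins of unit width have $1/2\le n_j\le2$. With $\rho=K=1$ their quotas are at most $k+4$. Therefore
$$\Psi_m(1,1)\ge i\,e^{-4}(2k+10)^{-(k+5)}.$$
If $k\to\infty$ slowly enough, this exceeds $k$ along a subsequence. By Theorem 2.3.2, iii) fails. ∎

## 6 The exact boundary for the two-point mixture

For a common shift, Theorem 5.1.1 places the boundary at the order $\log m$. We now find its constant.

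### 6.1 Statement

Suppose that $f(x)\sim c|x|^{-1-\nu}$ as $|x|\to\infty$, that $G$ is the point mass at $\mu>0$, and that $k=m\varepsilon$. Assume
$$\frac k{\log m}\to\beta\in(0,\infty),\qquad\frac{\varepsilon}{f(\mu)}\to\tau\in(0,\infty).\tag{6.1}$$
Then $\log\mu\sim\log m/(1+\nu)$, and $\lambda(x)\sim k/\tau$ uniformly on any window $|x-\mu|=o(\mu)$. The Kullback–Leibler information per alternative is
$$\mathrm{KL}(\tau)=\frac1\tau\int\big\{(1+\tau f)\log(1+\tau f)-\tau f\big\}.$$

**Theorem 6.1.1.** *Under these assumptions, fix $\alpha\in(0,1)$.*

*i) If $\beta\,\mathrm{KL}(\tau)>1/(1+\nu)$, the procedure of Section 6.2 has $\mathbb ES\ge S^*(\alpha')-o(k)$ for every $\alpha'<\alpha$. It uses neither $\varepsilon$ nor $\mu$. For any independent statistics whose nulls follow $F$, and any $m\ge16$, it satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le1/\log m$.*

*ii) If $\beta\,\mathrm{KL}(\tau)<1/(1+\nu)$, let the shift range over $W=[\mu,\mu+\mu/\log\mu]$. Any procedure with $\mathbb P(\mathrm{FDP}>\alpha)\to0$ uniformly over $W$ has $\mathbb ES=o(k)$ on average over $W$. Any procedure with $\mathrm{FDR}\le\alpha$ over $W$ has $\mathbb ES\le(\alpha+o(1))k$ on average.*

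### 6.2 The procedure

Split the indices into $Q=\lceil\log\log m\rceil$ fixed folds of nearly equal size, and put $d=\lceil\exp\sqrt{\log m}\,\rceil$. Let $a_1=0,a_2,\dots$ enumerate the non-negative, compactly supported step functions with finitely many rational breakpoints and rational values.

**Step 1.** For fold $v$, let $m_v'$ be the number of indices outside it. Maximise
$$\Lambda_v(\theta,l)=\frac{\exp\{-m_v'\int a_l(x-\theta)f(x)\,dx\}\ \prod_{i\notin\text{fold }v}\{1+a_l(X_i-\theta)\}}{l^2\,(|\theta|+2)\log^2(|\theta|+2)}$$
over integers $|\theta|\le m$ and over $l\le m$ with $a_l$ supported in $[-\log m,\log m]$. Call the maximising location $\hat\theta_v$.

**Step 2.** A candidate assigns to each fold a closed interval $I_v$, possibly empty, with endpoints in $d^{-1}\mathbb Z\cap[\hat\theta_v-d,\hat\theta_v+d]$. It rejects the observations of fold $v$ that lie in $I_v$. With $\bar n_v=(m-m_v')F(I_v)$ and $x_m=\log(9d^4Q\log m)$, put
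$$\bar V=\sum_v\big(\bar n_v+\sqrt{2\bar n_vx_m}+x_m\big).$$

**Step 3.** Maximise $R-\bar V$ subject to $\bar V\le\alpha R$. If this is impossible, reject nothing.

### 6.3 Proof of Theorem 6.1.1

i) *Error control.* Given the other folds, fold $v$ has at most $9d^4$ possible intervals. By Bernstein's inequality, the number of its nulls in any one of them exceeds the corresponding term of $\bar V$ with probability at most $e^{-x_m}$. So, with probability at least $1-1/\log m$, every candidate has $V\le\bar V$.

*Location.* We show that all $\hat\theta_v$ lie within $d/2$ of $\mu$ with probability tending to one. Since $kF(|z|>d/4)\to0$, we may assume that all alternatives lie within $d/4$ of $\mu$. For $|\theta-\mu|>d/2$, the statistic $\Lambda_v(\theta,l)$ then equals its version with the product restricted to the nulls. The numerator of that version has expectation at most one, and the reciprocals of the denominators are summable. By Markov's inequality, with probability tending to one all these distant values, in all folds, are at most $Q^2$.

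Now take $\theta=\lfloor\mu\rfloor$. By passing to subsequences, assume $\mu-\theta\to z_0$. For a fixed $a=a_l$, the full-sample sum $\sum_i\log\{1+a(X_i-\theta)\}$ has variance $O(k)$ and mean
$$\frac k\tau\int\{1+\tau f(z-z_0)\}\log\{1+a(z)\}\,dz+o(k).$$
The contribution of each fold has mean and variance $O(k/Q)$. By Chebyshev's inequality and a union bound, the largest such contribution is $o_P(k)$. Therefore
$$\min_v\log\Lambda_v(\theta,l)\ge\frac k\tau\int\big[\{1+\tau f(\cdot-z_0)\}\log(1+a)-a\big]-\log\mu-o_P(k).$$
The integrand is Lipschitz in $a\ge0$. If $a$ is close in $L^1$ to $\tau f(\cdot-z_0)$, the first term divided by $k$ is close to $\mathrm{KL}(\tau)$. The right side is then at least a positive multiple of $\log m$, which exceeds $\log Q^2$. This proves the claim.

*Power.* Let $A$ be feasible at level $\alpha'$, and fix $T$. By unimodality, some interval $I\subset[\mu-T,\mu+T]$ has the same length as $A\cap[\mu-T,\mu+T]$ and at least its signal mass. Round its endpoints to $d^{-1}\mathbb Z$. Since $\lambda\sim k/\tau$ there,
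$$n(I)\le n(A)+o(k),\qquad s(I)\ge s(A)-kF(|z|>T)-o(k).$$
With probability tending to one, using $I$ in every fold is a candidate. As $Qx_m=o(k)$, it has $\bar V=n(I)+o(k)$ and $R=n(I)+s(I)+o_P(k)$. This gives (3.2) with an error that is arbitrarily small for large $T$. The argument following (3.2) completes the proof.

ii) Let the shift $\theta$ be uniform on $W$. By (2.2), it suffices to prove $\mathbb ES=o(k)$ for procedures with $R\le Ck$, for each constant $C$. Define $p$ as in the proof of Lemma 4.1.1, so that $\mathbb ES\le k\{F(|z|>T)+p\}$. Let $p_0$ be the same expectation when $Y$ comes from pure noise, independently of $\theta$.

The density of $\theta+Z$ is at most $1/|W|$, and $\lambda\sim k/\tau$ within distance $T$ of $W$. Applying (2.3) to pure noise gives $p_0=O(\log\mu/\mu)$.

The log-likelihood ratio between the two laws of $(\theta,Y)$ is
$$\mathcal L=(m-1)\log(1-\varepsilon)+\sum_{i\ne\iota}\log\{1+a(X_i)\},\qquad a(x)=\frac{\varepsilon f(x-\theta)}{(1-\varepsilon)f(x)}.$$
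We evaluate it under the mixture. The first term is $-k+o(k)$.

Put $\Delta=\mu/\log\mu$. On $|x-\theta|\le\Delta$ we have $a(x)=(1+o(1))\tau f(x-\theta)$ uniformly. The observations in this window contribute a sum with variance $O(k)$ and mean $(k/\tau)\int(1+\tau f)\log(1+\tau f)+o(k)$. Outside the window, the expected number of alternatives is at most $kF(|z|>\Delta)=o(1)$. The expected contribution of the nulls there obeys the same bound, because $\log(1+a)\le a$.

Thus $\mathcal L=k\,\mathrm{KL}(\tau)+o_P(k)$. For small $\eta>0$,
$$p\le\mathbb P\big(\mathcal L>k(\mathrm{KL}(\tau)+\eta)\big)+e^{k(\mathrm{KL}(\tau)+\eta)}p_0\to0.$$
Since $T$ is arbitrary, the result follows. ∎

**Example 6.3.1 (Cauchy mixture).** Suppose $\varepsilon\mu^2\to b^2-1$ with $b>1$, so that $\tau=\pi(b^2-1)$. The classical integrals
$$\int_{\mathbb R}\log\frac{x^2+b^2}{x^2+1}\,dx=2\pi(b-1),\qquad\int_{\mathbb R}\frac{\log(x^2+b^2)}{1+x^2}\,dx=2\pi\log(1+b)$$
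give the boundary
$$m\varepsilon\Big\{2\log\frac{1+b}2-\frac{b-1}{b+1}\Big\}\sim\frac12\log m.$$
When $b^2>1/\alpha'$, a short interval around $\mu$ is feasible at level $\alpha'$. The oracle then finds a positive fraction of the alternatives on both sides of this boundary, so the failure below it is due entirely to the unknown shift.

## 7 Discussion and conclusions

For sparse location mixtures with known, bounded, unimodal noise, filtering determines exactly when the oracle is attainable. If the survivors from pure noise are negligible compared with $k$, one procedure attains the oracle with finite-sample error control. Otherwise there is a level at which every procedure fails. Under power-law tails, the boundary rises from $\log m$ for a common shift to $m^{1/(1+\nu)}$ for arbitrary shifts.

Theorem 2.3.2 concerns attainability at all levels. At one fixed level and for power-law tails, Theorem 5.1.1 leaves open the window $k\asymp k^*$, which we have resolved only for a common shift under (6.1). The procedures were designed for the proofs, and we have not studied their power in small samples. Unknown noise distributions and dependent nulls are not covered.
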